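# A short proof of consistency of *p*-value selection criteria in exponential families of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the logarithm of a density on $[0,1]$ has a finite orthonormal expansion, whose support is to be selected among all subsets of $\{1,\dots,m_n\}$ from a sample of size $n$. Mielniczuk and Wojtyś (2014) proved that the minimal $p$-value criterion is consistent for this problem. We give a short, self-contained proof under weaker assumptions. It rests on one deterministic bound for the log-likelihood, obtained by correcting the true density linearly so that it matches the sample moments. No information projections are needed, and chi-squared asymptotics are used only in fixed dimension. The same bound also handles infinite expansions, the maximal $p$-value criterion and the greedy rules.

**Keywords** Exponential family · Likelihood ratio · Model selection · Moment matching · $p$-value criterion

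## 1 Introduction

Consider exponential models indexed by the subsets of $\{1,\dots,m_n\}$, each tested against the uniform density by the likelihood ratio test. The minimal $p$-value criterion (mPVC), due to Pokarowski and Mielniczuk (2011), selects the model with the smallest approximate $p$-value, possibly after multiplication by a factor $e^{a_n}$ for each parameter. The main result of Mielniczuk and Wojtyś (2014), cited below as MW, is their Theorem 2. It states that, with probability tending to one, the selected model contains the true one, and equals it if $m_n\log m_n=o(\log n+a_n)$.

The proof in MW, the only one we know of, compares the maximum likelihood estimator in each of the $2^{m_n}$ models with the corresponding information projection. It uses seven lemmas. These draw on the existence and stability estimates of Barron and Sheu (1991), a second orthonormal system, and chi-squared tail inequalities that are explicit in the dimension.

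We replace this analysis by Lemma 1, which follows from two applications of $\log x\le x-1$. That lemma shows at once that the estimators exist, that omitting a true coefficient costs order $n$ in log-likelihood, and that all superfluous coefficients together gain only $O_P(m_n)$. The resulting Theorem 1 contains Theorems 2 and 3 of MW. Their assumptions on information projections disappear, and so does the factor $\log m_n$.

Several ingredients have earlier sources. Bounding a likelihood by the entropy of a density with the observed moments is the easy half of the duality between maximum likelihood and maximum entropy (cf. Csiszár 1975; Wainwright and Jordan 2008). We combine it with the standard bound of Kullback–Leibler divergence by chi-squared divergence. The density we use is the orthogonal series estimator of Čencov (1962) with its bias removed, then shifted along one basis function. For the uniform density, Inglot and Ledwina (1996) gave a related comparison of the likelihood with empirical Fourier coefficients. Reduction by monotonicity to the full model and its one-variable deletions was used for $p$-value criteria in linear regression by Pokarowski et al. (2012). Our conditions relating $m_n$ to $a_n$ also appear there.

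Section 2 gives the definitions, the assumptions and two lemmas, which are proved in the Appendix. The main theorem is proved in Sect. 3.1. Sections 3.2 and 3.3 recover the remaining consistency results of MW.

## 2 Selection criteria and auxiliary results

### 2.1 The two $p$-value criteria

Let $b_0\equiv1,b_1,b_2,\dots$ be bounded functions, orthonormal in $L^2[0,1]$. Integrals are taken over $[0,1]$ with respect to Lebesgue measure. Write $m=m_n\ge 1$ and $F=\{1,\dots,m\}$. For $I\subset F$, let $\mathbb R^I$ be the set of sequences $(\vartheta_j)_{j\ge1}$ vanishing outside $I$. The model $\mathcal M_I$ consists of the densities
$$f_\vartheta=\exp\Big\{\sum_j\vartheta_jb_j-\psi(\vartheta)\Big\},\qquad \vartheta\in\mathbb R^I,$$
where $\psi(\vartheta)$ is the normalizing constant. For an iid sample $X_1,\dots,X_n$ from a density $f$, put
$$\ell(\vartheta)=\frac1n\sum_{i=1}^n\log f_\vartheta(X_i),\qquad \Lambda_I=2n\sup_{\vartheta\in\mathbb R^I}\ell(\vartheta).$$
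The statistic $\Lambda_I$ is nondecreasing in $I$, and $\Lambda_\emptyset=0$.

Let $Q_k(x)=P(\chi^2_k>x)$. As in MW, we assume throughout that $a_n\ge0$ and $a_n=o(n)$. The selector $\hat I_{\rm mPVC}$ minimizes over $I\subset F$ the function
$$w(I)=Q_{|I|}(\Lambda_I)\,e^{a_n|I|}\quad(I\ne\emptyset),\qquad w(\emptyset)=n^{-1/2}.$$
The maximal $p$-value selector $\hat I_{\rm MPVC}$ maximizes
$$v(I)=Q_{m-|I|}(\Lambda_F-\Lambda_I)\,e^{-a_n|I|},\qquad\text{where } Q_0(0):=1.$$
Ties may be broken in any way. We abbreviate "with probability tending to one" to w.h.p.

### 2.2 Basic assumptions

Let $V_m=\max_{1\le j\le m}\|b_j\|_\infty$. We impose three conditions.

- **(B1)** $\log f=\sum_{j\ge1}\theta_jb_j-\psi(\theta)$, and the series converges uniformly.
- **(B2)** $m_nV_{m_n}=o(\sqrt n)$.
- **(B3)** Each element of $T=\{j:\theta_j\ne0\}$ belongs to $F$ for all large $n$.

These follow from the hypotheses of each of Theorems 2, 3, 4 and 6 of MW. In those theorems the expansion is either finite or assumed uniformly convergent, and (B3) is assumed. Moreover, their conditions $V_m=O(m^\omega)$ and $m^{2+4\omega}=o(n)$, with $\omega\ge0$, give $m^2V_m^2=o(n)$.

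By (B1), $\log f$ is bounded and $\int b_j\log f=\theta_j$ for $j\ge1$. By (B2) and $V_m\ge1$, we have $m=o(n)$. Set
$$c=\inf f>0,\qquad H=\int f\log f.$$

### 2.3 Auxiliary lemmas

With $\bar b_j=n^{-1}\sum_ib_j(X_i)$, define
$$u=\sum_{j=1}^m\Big(\bar b_j-\int fb_j\Big)b_j,\qquad L=\int(f+u)\log f.$$
Orthonormality gives $\int(f+u)b_j=\bar b_j$ for $j=0,\dots,m$. For $\vartheta\in\mathbb R^F$ the function $\log f_\vartheta$ is a linear combination of these $b_j$, so
$$\ell(\vartheta)=\int(f+u)\log f_\vartheta.\tag{1}$$

**Lemma 1** *Assume (B1) and $\|u\|_\infty<c/2$. For all $\vartheta\in\mathbb R^F$, $j\in F$ and $0\le s\le c/(2\|b_j\|_\infty)$,*
$$\ell(\vartheta)\le L-s\,|\vartheta_j-\theta_j|+\frac{(\|u\|_2+s)^2}{c}.\tag{2}$$

Taking $s=c/(2V_m)$ shows that the continuous function $\ell$ tends to $-\infty$ at infinity in $\mathbb R^F$. Hence all $2^m$ maximum likelihood estimators exist when $\|u\|_\infty<c/2$. By the next lemma this event holds w.h.p., so the definition of the selectors outside it is immaterial.

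**Lemma 2** *Assume (B1)–(B3). Then $\|u\|_2=O_P(\sqrt{m/n})$, $\|u\|_\infty=o_P(1)$, and the following hold.*

(a) *For each $j\in T$ there is $\delta\in(0,H)$ such that w.h.p.*
$$\Lambda_I\le2n(H-\delta)\quad\text{for all } I\subset F\setminus\{j\}.$$

(b) *For each $\varepsilon>0$ there is a finite set $J\subset T$, not depending on $n$, such that w.h.p.*
$$2n(H-\varepsilon)\le\Lambda_J\le\Lambda_F\le2n(H+\varepsilon).$$

(c) *If $T$ is finite, one can take $J=T$ in (b), and $\Lambda_F-\Lambda_T=O_P(m)$.*

## 3 Main results

We begin with an elementary fact about chi-squared tails.

**Lemma 3** *$Q_k(x)$ is nonincreasing in $x$ and nondecreasing in $k\ge1$. For each fixed $k\ge1$, the ratio of $Q_k(x)$ to $(1+x)^{k/2-1}e^{-x/2}$ is bounded away from $0$ and $\infty$ on $[0,\infty)$.*

*Proof* Monotonicity is clear from the representation of $\chi_k^2$ as a sum of $k$ squares. The ratio is positive and continuous, and by l'Hôpital's rule it has a finite positive limit at infinity. □

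Below, $\kappa$ denotes a positive constant that may change between occurrences but does not depend on $n$, $I$ or the sample. Lemma 3 gives, for fixed $k\ge1$ and $y>0$ and for all $x\ge0$,
$$Q_k(2ny)=e^{-ny+o(n)},\qquad Q_1(x)\ge\kappa e^{-x}.\tag{3}$$

### 3.1 The minimal $p$-value criterion

**Theorem 1** (mPVC consistency) *Assume (B1)–(B3).*

(i) *For every $j\in T$, $P(j\in\hat I_{\rm mPVC})\to1$. In particular, $P(T\subset\hat I_{\rm mPVC})\to1$ if $T$ is finite.*

(ii) *If $T$ is finite and $m_n=o(\log n+a_n)$, then $P(\hat I_{\rm mPVC}=T)\to1$.*

*Proof* (i) Take $\delta$ from Lemma 2(a), and take $J$ from Lemma 2(b) with $\varepsilon=\delta/2$. The set $J$ is nonempty because $H-\delta/2>0$. By monotonicity and (3), w.h.p.
$$\min_{I\not\ni j}w(I)\ge\min\big\{n^{-1/2},\,Q_1(2n(H-\delta))\big\}=e^{-n(H-\delta)+o(n)},$$
$$w(J)\le Q_{|J|}\big(2n(H-\delta/2)\big)\,e^{a_n|J|}=e^{-n(H-\delta/2)+o(n)}.$$
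The second bound is eventually smaller than the first. Thus w.h.p. every minimizer of $w$ contains $j$.

(ii) By (i), it remains to exclude the sets $I\supsetneq T$. Put $k=|T|$ and $R=\Lambda_F-\Lambda_T\ge0$. By monotonicity, all these sets satisfy the single bound
$$w(I)\ge Q_{k+1}(\Lambda_F)\,e^{a_n(k+1)}.$$
We claim that w.h.p.
$$\frac{w(I)}{w(T)}\ge\kappa\sqrt n\,e^{a_n-R}\quad\text{for all } I\supsetneq T.\tag{4}$$
If $k=0$, then $w(T)=n^{-1/2}$ and $R=\Lambda_F$, so (4) follows from (3). If $k\ge1$, Lemma 3 and $\Lambda_F\ge\Lambda_T$ give
$$\frac{w(I)}{w(T)}\ge\kappa\,e^{a_n-R/2}\,\frac{(1+\Lambda_F)^{(k-1)/2}}{(1+\Lambda_T)^{(k-2)/2}}\ge\kappa\,e^{a_n-R/2}\sqrt{\Lambda_T}.$$
In this case Lemma 2 shows that $H>0$ and that $\Lambda_T\ge nH$ w.h.p., which proves (4).

Finally, $R=O_P(m)=o_P(\log n+a_n)$ by Lemma 2(c). Hence the right side of (4) tends to infinity in probability. □

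*Remark 1* Since $m\le1+m\log m$, the condition $m_n\log m_n=o(\log n+a_n)$ implies the condition in (ii). Theorem 1 therefore contains both parts of Theorem 2 of MW. Part (i) also contains their Theorem 3, without its additional assumption $a_n|T\cap F|=o(n)$.

Theorem 4 of MW follows as well. Write $D(f\|g)=\int f\log(f/g)$.

**Corollary 1** *Under the assumptions of Theorem 1(ii), the maximum likelihood estimator $\hat f$ in the selected model satisfies $D(f\|\hat f)=O_P(m/n)$.*

*Proof* W.h.p. $\hat f=f_{\hat\vartheta}$ with $\hat\vartheta\in\mathbb R^T$ and $\ell(\hat\vartheta)\ge\ell(\theta)=L$. Taking $s=\sqrt{m/n}$ in (2) gives $|\hat\vartheta_j-\theta_j|=O_P(\sqrt{m/n})$ for $j\in T$. On the fixed space $\mathbb R^T$, the function $\vartheta\mapsto D(f\|f_\vartheta)$ is smooth and attains its minimum $0$ at $\theta$. It is therefore $O(\|\vartheta-\theta\|^2)$ near $\theta$. □

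### 3.2 The maximal $p$-value criterion

**Theorem 2** (MPVC consistency) *Theorem 1 holds for $\hat I_{\rm MPVC}$, with the growth condition in (ii) replaced by $m_n=o(a_n)$.*

*Proof* For $I\subset F$ and $x=\Lambda_F-\Lambda_I$ we have
$$\kappa e^{-x}\le Q_{m-|I|}(x)\le2^{m/2}e^{-x/4}.\tag{5}$$
This is trivial for $I=F$. Otherwise the lower bound follows from (3), and the upper bound from Markov's inequality and $E\exp(\chi_d^2/4)=2^{d/2}$.

(i) Given $j\in T$, take $\delta$ and $J$ from Lemma 2 with $\varepsilon=\delta/20$. W.h.p. $\Lambda_F-\Lambda_J\le n\delta/5$, while $\Lambda_F-\Lambda_I\ge n\delta$ for all $I\not\ni j$. Then (5) gives, for large $n$,
$$\max_{I\not\ni j}v(I)\le2^{m/2}e^{-n\delta/4}<\kappa e^{-n\delta/5-a_n|J|}\le v(J).$$

(ii) As in MW, bound the $p$-value of every $I\supsetneq T$ by one. By (5),
$$v(T)/v(I)\ge\kappa\exp\{a_n-(\Lambda_F-\Lambda_T)\}.$$
The right side tends to infinity in probability by Lemma 2(c). Together with (i), this proves the claim. □

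This contains Theorem 6 of MW, whose consistency part assumes $m_n\log m_n=o(a_n)$ with $a_n\to\infty$ (see their Remark 4). The next corollary contains their Theorems 1 and 5, on a fixed and possibly misspecified list.

**Corollary 2** *Let $m$ be constant. Suppose the sample comes from a density $q$ that has an information projection $f=f_\theta\in\mathcal M_F$, that is, $\int fb_j=\int qb_j$ for $j\in F$. Let $T$ be the support of $\theta$. Then $\hat I_{\rm mPVC}=T$ w.h.p. If $a_n\to\infty$, then also $\hat I_{\rm MPVC}=T$ w.h.p.*

*Proof* The density $f$ satisfies (B1)–(B3). The law of the sample enters the proofs of Lemma 2 and Theorems 1 and 2 only through the bound $\|u\|_2=O_P(\sqrt{m/n})$. This bound still holds, since each coefficient of $u$ has mean zero and variance at most $V_m^2/n$. □

### 3.3 The greedy criteria

Both greedy rules of MW arrange the indices $j\in F$ in increasing order of $\Lambda_{F\setminus\{j\}}$. They then optimize $w$ or $v$ over the initial segments of this ordering, including the empty one. The argument for Corollary 1 of MW applies under our assumptions.

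**Corollary 3** *Under the assumptions of part (ii) of Theorem 1 or Theorem 2, the corresponding greedy rule selects $T$ w.h.p.*

*Proof* By Lemma 2, w.h.p. $\Lambda_{F\setminus\{j\}}<\Lambda_T\le\Lambda_{F\setminus\{j'\}}$ for all $j\in T$ and $j'\in F\setminus T$. Hence $T$ is an initial segment. The proofs above show that w.h.p. it is the unique optimizer among all subsets, and therefore also among initial segments. □

## Appendix

*Proof of Lemma 1* Put $g=f+u\pm sb_j$, with the plus sign if $\vartheta_j\ge\theta_j$ and the minus sign otherwise. Then $\int g=1$ and $g\ge c-\|u\|_\infty-s\|b_j\|_\infty>0$. By (1) and $\int b_j\log(f_\vartheta/f)=\vartheta_j-\theta_j$,
$$\ell(\vartheta)-L+s|\vartheta_j-\theta_j|=\int g\log\frac{f_\vartheta}{f}=\int g\log\frac{f_\vartheta}{g}+\int g\log\frac gf.$$
Applying $\log x\le x-1$ to both terms, we bound this by
$$\int(f_\vartheta-g)+\int g\Big(\frac gf-1\Big)=\int\frac{(g-f)^2}{f}\le\frac{(\|u\|_2+s)^2}{c}.\qquad\square$$

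*Proof of Lemma 2* By orthonormality,
$$E\|u\|_2^2=\frac1n\sum_{j=1}^m\operatorname{Var}b_j(X_1)\le\frac{m\|f\|_\infty}{n},$$
so $\|u\|_2=O_P(\sqrt{m/n})$. The Cauchy–Schwarz inequality and (B2) give
$$\|u\|_\infty\le\sqrt m\,V_m\|u\|_2=o_P(1),\qquad |L-H|\le\|u\|_2\,\|\log f\|_2=o_P(1).$$
Thus w.h.p. $f+u$ is a density and Lemma 1 applies.

(a) Fix $s>0$ that is admissible in Lemma 1 and satisfies $s\le c|\theta_j|/2$. On the set $\{\vartheta_j=0\}$ the right side of (2) does not depend on $\vartheta$. It converges in probability to
$$H-s|\theta_j|+s^2/c\le H-2\delta,\qquad\text{where }\delta=s|\theta_j|/4.$$
This proves the bound on $\Lambda_I$. Since $\ell(0)=0$, the limit is nonnegative, so $\delta<H$.

(b) The upper bound follows from (2) with $s=0$. For the lower bound, let $\theta^K$ be $\theta$ with all coordinates beyond the $K$th set to zero. Uniform convergence in (B1) implies $\psi(\theta^K)\to\psi(\theta)$, so we can fix $K$ with $\|\log f_{\theta^K}-\log f\|_\infty\le\varepsilon/2$. Put $J=T\cap\{1,\dots,K\}$. By (B3), $J\subset F$ for large $n$. By (1), w.h.p.
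$$\Lambda_J/(2n)\ge\ell(\theta^K)\ge L-\varepsilon/2\ge H-\varepsilon.$$

(c) If $T$ is finite, choose $K$ so large that $J=T$. For large $n$, (1) gives $\Lambda_T\ge2n\ell(\theta)=2nL$. Hence (2) with $s=0$ yields, w.h.p.,
$$0\le\Lambda_F-\Lambda_T\le2n\|u\|_2^2/c=O_P(m).\qquad\square$$

## References

Barron AR, Sheu CH (1991) Approximation of density functions by sequences of exponential families. Ann Stat 19:1347–1369

Čencov NN (1962) Evaluation of an unknown distribution density from observations. Soviet Math Dokl 3:1559–1562

Csiszár I (1975) I-divergence geometry of probability distributions and minimization problems. Ann Probab 3:146–158

Inglot T, Ledwina T (1996) Asymptotic optimality of data-driven Neyman's tests for uniformity. Ann Stat 24:1982–2019

Mielniczuk J, Wojtyś M (2014) P-value model selection criteria for exponential families of increasing dimension. Metrika 77:257–284

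Pokarowski P, Mielniczuk J (2011) P-values of likelihood ratio statistics for consistent model selection and testing. Unpublished manuscript, as cited in Mielniczuk and Wojtyś (2014)

Pokarowski P, Mielniczuk J, Teisseyre P (2012) Linear regression model selection using p-values when the model dimension grows. arXiv:1205.4146

Wainwright MJ, Jordan MI (2008) Graphical models, exponential families, and variational inference. Found Trends Mach Learn 1:1–305
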